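# Recovering unsurveyed life stages from a single biased abundance index in nonlinear state-space models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage-structured state-space models (SSMs) are usually fitted to surveys of several life stages, because vital rates that multiply between two surveys are thought to be confounded. We ask how many stages must be surveyed when recruitment is lognormal and survival is logit-normal. One is enough, even with no covariates, an unknown survey bias and an unknown error distribution. A single index determines the number $K$ of fluctuating survival rates. It also determines the joint distribution of all vital rates, whatever their correlations, up to an explicit group of $2^KK!$ symmetries. These reorder the stages and exchange survival with mortality. The proof rests on a general theorem: the moments of a sum of correlated lognormal variables determine the underlying normal vector up to permutation. For independent vital rates and $T$ cohorts, recruitment and whole-life survival can be estimated at rate $T^{-1/2}$, while the minimax rate for the individual stages is $T^{-1/(2K)}$. A published delta smelt model illustrates how the symmetries can reverse an inferred flow effect.

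## 1. Introduction

Managing a declining population requires knowing whether it produces too few young or loses too many of them. Many monitoring programs count only one life stage each year. The ratio of successive counts then reflects the product of recruitment and several survival rates, distorted by observation error.

Rates that enter only through a product are a standard example of parameter redundancy. Cole and McCrea (2016) test for redundancy through the rank of the derivative matrix of an exhaustive summary. Barraquand and Gibaud (2025) give an exact summary for linear Gaussian SSMs. Both find that productivity and first-year survival cannot be separated from adult counts in a lapwing model. For a juvenile–adult branching process, Baldassarri, Mandjes and Wang (2026) identify the parameters from total counts, but argue that adult counts alone do not suffice.

Polansky, Newman and Mitchell (2019) studied a nonlinear SSM with lognormal recruitment, three logit-normal survival rates and four surveys, two of them biased. Using first-order approximations to means and variances, they concluded that covariates are needed for identifiability. In their stochastic model, however, the vital rates are random variables, and the distribution of a product can say more about its factors than these approximations reveal. This suggests asking what is lost if all but one of the surveys are removed.

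We answer this question at every parameter value, for any number of stages and any correlations among vital rates. The reciprocal of the annual growth rate is a sum of $2^K$ correlated lognormal variables, so we first show that such sums are identifiable. Their right tail is known to be governed by the terms of largest variance (Asmussen and Rojas-Nandayapa, 2008). We know of no earlier result that recovers all the terms and their covariances. The nearest problems are identification of normal parameters from a maximum (Anderson and Ghurye, 1977; Mukherjea, 2010), and of neural network weights from the input–output map (Sussmann, 1992; Fefferman, 1994). In our setting the input is never observed.

Section 2 describes the model and its symmetries. Section 3 shows that there are no other ambiguities, and Section 4 gives rates of estimation. Section 5 applies the results to delta smelt, and Section 6 discusses their limits. Proofs are in the Supporting Information.

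## 2. Model description

### 2.1 State process model

Let $n_t$ be the abundance of the surveyed stage in cohort $t$, with $n_0>0$ unknown. Between surveys the population reproduces once and passes through $K$ survival stages:

$$n_t=\lambda_tn_{t-1},\qquad \lambda_t=\rho_t\,\phi_{1,t}\cdots\phi_{K,t},\qquad t=1,\dots,T. \tag{1}$$

The transformed vital rates are independent across cohorts, with

$$U_t=(\log\rho_t,\ \operatorname{logit}\phi_{1,t},\dots,\operatorname{logit}\phi_{K,t})^\top\sim\text{Normal}(Bx_t,\Sigma). \tag{2}$$

Coordinates are numbered $0,\dots,K$, and $x_t\in\mathbb R^p$ is a known covariate vector. Without covariates, $x_t=1$ and we write $\mu$ for $B$.

The matrix $\Sigma$ may be singular. We require only that $\Sigma_{kk}>0$ for $k\ge1$, since a constant survival rate can be absorbed into recruitment. The state process of Polansky et al. (2019) has $K=3$ and diagonal $\Sigma$. Off-diagonal entries allow for unmeasured conditions that affect several stages.

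### 2.2 Observation model

The data are the log indices

$$y_t=\log\psi+\log n_t+e_t,\qquad t=0,\dots,T,\quad T\ge2. \tag{3}$$

The bias $\psi>0$ is unknown. The errors $e_t$ are independent and identically distributed, are independent of the vital rates, and have an arbitrary unknown distribution.

We call $(K,B,\Sigma)$ and $(K',B',\Sigma')$ *equivalent* if they give the same law of $(y_0,\dots,y_T)$ for some choices of initial abundance, bias and error distribution.

### 2.3 Symmetries of the life cycle

Reordering the survival rates leaves $\lambda_t$ unchanged. So does the *reflection* of stage $k$,

$$\phi_k\mapsto1-\phi_k,\qquad \rho\mapsto\rho\,\frac{\phi_k}{1-\phi_k}. \tag{4}$$

On the scale of (2), this is the linear map $U_k\mapsto-U_k$, $U_0\mapsto U_0+U_k$, so it preserves normality.

Reorderings and reflections generate a group $G_K$ of $2^KK!$ matrices. Its elements apply a signed permutation to $(U_1,\dots,U_K)$ and keep $U_0+\frac12\sum_{k\ge1}U_k$ fixed.

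## 3. Theoretical identifiability

Dropping the cohort index, (1) and (2) give

$$\frac1\lambda=e^{-U_0}\prod_{k=1}^K(1+e^{-U_k})=\sum_{A\subseteq\{1,\dots,K\}}\exp\Big(-U_0-\sum_{k\in A}U_k\Big). \tag{5}$$

The summands are lognormal with a highly structured covariance, which is singular when $K\ge2$. A result for generic covariances would therefore not be enough.

**Theorem 1.** *Let $X\in\mathbb R^N$ and $X'\in\mathbb R^{N'}$ be normal vectors, possibly singular. Suppose that in each vector no two coordinates differ by a constant. If*

$$E\Big(\sum_{k=1}^Ne^{X_k}\Big)^d=E\Big(\sum_{k=1}^{N'}e^{X'_k}\Big)^d\qquad\text{for all }d=1,2,\dots,$$

*then $N=N'$, and $X'$ has the law of a permutation of $X$.*

The hypothesis cannot be dropped, because two terms whose exponents differ by a constant add to a single lognormal variable. Applying Theorem 1 to (5) gives the main result.

**Theorem 2.** *The parameters $(K,B,\Sigma)$ and $(K',B',\Sigma')$ are equivalent if and only if $K=K'$ and, for each $t$, there is $g_t\in G_K$ with*

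$$B'x_t=g_tBx_t,\qquad \Sigma'=g_t\Sigma g_t^\top. \tag{6}$$

*Moreover, $(B',\Sigma')=(gB,\,g\Sigma g^\top)$ for a single $g\in G_K$ if either of the following holds.*

*(a) The $x_t$ span $\mathbb R^p$, and only the identity of $G_K$ fixes $\Sigma$.*

*(b) Some $(p-1)2^KK!+1$ of the $x_t$ are such that any $p$ of them are linearly independent.*

Condition (b) is automatic when there are no covariates. Simple biological restrictions then reduce the group, as summarized in Table 1.

**Corollary 1.** *Consider two equivalent parameters satisfying (a) or (b).*

*(i) Suppose that, under both, $(U_1,\dots,U_K)$ has nonsingular covariance and $\operatorname{Cov}(U_0,U_k)\ge0$ for all $k$. Then they differ only in the order of the survival stages.*

*(ii) Suppose that each survival stage has a covariate with a nonzero coefficient that is excluded, under both parameters, from every other vital rate. Then the two parameters are equal.*

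**Table 1.** What one biased survey leaves undetermined. The number of stages is identified in every case.

| Case | Restriction on the vital rates | Remaining ambiguity | Most solutions for $K=3$ |
|---|---|---|---|
| 1 | None | Order and reflections | 48 |
| 2 | Independence, or Corollary 1(i) | Order | 6 |
| 3 | Each survival rate has its own covariate | None | 1 |

In the model of Polansky et al. (2019) without covariates, the adult series alone thus determines the recruitment distribution and the three survival distributions, up to their order. Their first-order summary misses this because it omits the shape of the distribution of $\lambda$. An exact summary is available.

**Corollary 2.** *Fix $K$, take no covariates, and let $\Sigma$ be positive definite. There is a finite $D=D(K)$ such that $(E\lambda^{-1},\dots,E\lambda^{-D})$ determines $(\mu,\Sigma)$ up to $G_K$. The derivative matrix of this summary has full rank for almost every $(\mu,\Sigma)$.*

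## 4. Rates of estimation

Identifiability does not say how fast information accumulates. We study this for independent vital rates without covariates. Write $v_k=\Sigma_{kk}$ and $\theta_k=(\mu_k,v_k)$.

Let $\theta_0,\dots,\theta_K$ range over a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ with nonempty interior. Let the errors be normal, with unknown mean and an unknown variance below a fixed bound. Suprema below are over all these parameters, and the constants do not depend on $T$.

**Theorem 3.** *(a) Suppose that $K$ is known only to lie in $\{1,\dots,\bar K\}$. There is an estimator such that, for every smooth function $h$ on $\Theta$,*

$$\sup E\Big[\,|\hat\theta_0-\theta_0|^2+\Big(\sum_{k=1}^{\hat K}h(\hat\theta_k)-\sum_{k=1}^Kh(\theta_k)\Big)^2\Big]\le\frac{C_h}T.$$

*(b) Suppose that $K\ge1$ is known. There are constants $c,C>0$ such that*

$$cT^{-1/(2K)}\le\inf_{\hat\theta}\ \sup\ E\min_\pi\max_{1\le k\le K}|\hat\theta_k-\theta_{\pi(k)}|\le CT^{-1/(2K)},$$

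*where $\pi$ ranges over permutations of the survival stages.*

Taking $h=1$ shows that $\Pr(\hat K\ne K)=O(1/T)$. Taking $h(\theta_k)=\log E\phi_k$ gives the logarithm of expected whole-life survival. Population growth can therefore be split into reproduction and mortality at the parametric rate. Splitting mortality among stages is slower, and the lower bound arises from stages that resemble each other.

The exponent $1/(2K)$ also occurs for equal-weight mixtures (Hundrieser et al., 2025), and our proof borrows their moment-matching strategy. Here the stages are convolved rather than mixed. The new step is to prove, for this convolution, the higher-order linear independence that mixture theory usually assumes (Heinrich and Kahn, 2018).

## 5. Case study

Polansky et al. (2019, Appendix C) fitted their model to four life stages of delta smelt (*Hypomesus transpacificus*). We take their posterior means, from the global model with fixed observation error, as the true values.

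Suppose that only the autumn sub-adult survey had been run. One cycle would then begin with sub-adult survival over winter, followed by spring recruitment. Table 2 shows the effect of reflecting sub-adult survival.

**Table 2.** Two models with identical distributions for the autumn index. OMR is winter flow in the Old and Middle rivers. The other sub-adult covariates transform in the same way.

| Quantity | Published | Reflected |
|---|---:|---:|
| Sub-adult survival intercept | 0.57 | −0.57 |
| OMR effect on logit survival | 0.75 | −0.75 |
| Recruitment intercept | 2.54 | 3.11 |
| OMR effect on log recruitment | 0 | 0.75 |
| SD of log recruitment | 0.57 | 0.79 |
| Correlation of the two process errors | 0 | −0.69 |
| Median sub-adult survival at zero covariates | 0.64 | 0.36 |

In the reflected model, higher OMR lowers winter survival but raises the recruitment of the survivors. No length of autumn series can distinguish the two accounts. By Theorem 2, reflections and reorderings supply all such alternatives within the model. Assuming that recruitment is not negatively correlated with survival excludes the reflections.

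For this life cycle, the rate in Theorem 3(b) is $T^{-1/6}$. Asymptotically, halving the worst-case error takes about 64 times as many cohorts.

## 6. Discussion

With lognormal recruitment and logit-normal survival, a product of vital rates retains the distribution of each factor, apart from a finite symmetry. Redundancy of a deterministic or linearized model therefore need not carry over to the stochastic model.

The identification comes from the distributional assumptions. The product of independent $\text{Beta}(a,b)$ and $\text{Beta}(a+b,c)$ variables is $\text{Beta}(a,b+c)$, so with beta survival even the number of stages can be lost. Knape and Korner-Nievergelt (2015) raise a similar concern about abundance estimates that depend on the form of a link function. Together with the slow rate in Theorem 3(b), this is a reason to keep surveying several stages. The extra surveys supply order, precision and robustness.

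Several questions remain. Our arguments give no explicit value for $D(K)$ or for the constants in the upper bounds. We have not determined the minimax rate for correlated vital rates, and we have not treated density dependence or demographic stochasticity.

---

# Supporting Information

Throughout, $\mathbb N=\{0,1,\dots\}$. For a multi-index $j$ we write $|j|=\sum_kj_k$ and $j!=\prod_kj_k!$. The falling factorial is $(d)_s=d(d-1)\cdots(d-s+1)$.

We use the following fact, which is seen by considering the largest exponent with a nonzero coefficient.

**(E)** Let $\sum_\gamma p_\gamma(d)e^{\gamma d}$ be a finite sum with distinct real $\gamma$ and polynomials $p_\gamma$. If it is $O(e^{-Rd})$ as $d\to\infty$ through the integers, then $p_\gamma=0$ for every $\gamma>-R$.

## Appendix A. Sums of correlated lognormal variables

As in Teicher (1963), we separate terms by the growth of a transform. The difficulty is that several terms may tie at each step. We handle ties by proving linear independence for a larger class of functions, in which auxiliary variables record the terms already removed.

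**Configurations.** A *configuration* on $\mathbb R^r$, $r\ge0$, is a tuple $C=(P,I,m,\Gamma)$ consisting of:

- a real polynomial $P$ on $\mathbb R^r$ with $P(0)=0$;
- a finite, possibly empty, set $I$;
- real polynomials $m_k$ on $\mathbb R^r$, for $k\in I$;
- a positive semidefinite matrix $\Gamma$, indexed by $I$, with $\Gamma_{kk}+\Gamma_{ll}-2\Gamma_{kl}>0$ whenever $k\ne l$.

Two configurations are *isomorphic* if they have the same $P$ and some bijection of their index sets preserves $m$ and $\Gamma$. For $d\in\mathbb N$ and $u\in\mathbb R^r$, define

$$f_C(d,u)=e^{P(u)}\sum_{j\in\mathbb N^I,\ |j|=d}\frac1{j!}\exp\Big(j\cdot m(u)+\tfrac12j^\top\Gamma j\Big).$$

For $r=0$, the multinomial theorem gives $d!\,f_C(d)=E(\sum_ke^{X_k})^d$, where $X\sim\text{Normal}(m,\Gamma)$. Theorem 1 is therefore a special case of the next lemma.

**Lemma A.1.** *For every $r$, the functions $f_C$ of pairwise non-isomorphic configurations are linearly independent.*

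*Proof.* Suppose that $\sum_Cc_Cf_C=0$ is a finite nonempty relation with every $c_C\ne0$. We derive a contradiction by induction on $N=\max|I|$, for all $r$ simultaneously.

If $N=0$, setting $d=0$ gives $\sum_Cc_Ce^{P_C(u)}=0$, with distinct polynomials vanishing at the origin. Restrict them to a line through the origin on which they remain distinct. Their differences are nonconstant there, so one exponential dominates all the others at infinity. This is impossible.

Now let $N\ge1$. Let $v$ be the largest diagonal entry of all the matrices $\Gamma$ in the relation, and call $(C,k)$ a *pivot* if $\Gamma_{kk}=v$. We have

$$v-\Gamma_{kl}=\tfrac12\big[(v-\Gamma_{kk})+(v-\Gamma_{ll})+(\Gamma_{kk}+\Gamma_{ll}-2\Gamma_{kl})\big].$$

This is zero when $k=l$ is a pivot, and positive otherwise. Let $\delta>0$ be a lower bound for all the positive values.

*Step 1: high moments concentrate near pivots.* Fix $u$, and put $Q(j)=\sum_{k,l}j_kj_l(v-\Gamma_{kl})$. Then

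$$d!\,e^{-vd^2/2}f_C(d,u)=e^{P(u)}\sum_{|j|=d}\frac{d!}{j!}\,e^{j\cdot m(u)}e^{-Q(j)/2}. \tag{A.1}$$

Fix an integer $n$, and say that $j$ is *near* a pivot $k$ if $d-j_k\le n$. Suppose that $j$ is near no pivot, and let $j_k\ge d/N$ be its largest entry.

- If $k$ is not a pivot, then $Q(j)\ge\delta d^2/N^2$.
- If $k$ is a pivot, then $Q(j)\ge2\delta j_k(d-j_k)\ge2\delta nd/N$.

The weights $(d!/j!)e^{j\cdot m(u)}$ sum to $(\sum_ke^{m_k(u)})^d$. Hence, for any given $R$, these $j$ contribute $O(e^{-Rd})$ to (A.1) once $n$ is large enough. For $d>2n$, no $j$ is near two pivots.

*Step 2: a relation with one variable fewer.* For a pivot $(C,k)$ and $l,l'\in I\setminus\{k\}$, set

$$w_l=v-\Gamma_{kl},\qquad \tilde\Gamma_{ll'}=\Gamma_{ll'}-\Gamma_{kl}-\Gamma_{kl'}+v.$$

Write $i=(j_l)_{l\ne k}$, so that $j_k=d-|i|$. The corresponding term of (A.1) equals

$$(d)_{|i|}\,e^{d(m_k(u)-i\cdot w)}A_{C,k,i}(u),$$

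where

$$A_{C,k,i}(u)=\frac1{i!}\exp\Big(P(u)+\sum_{l\ne k}i_l\big(m_l(u)-m_k(u)\big)+\tfrac12i^\top\tilde\Gamma i\Big).$$

By Step 1, for each $R$ and all large $n$,

$$\sum_{\text{pivots }(C,k)}c_C\sum_{|i|\le n}(d)_{|i|}\,e^{d(m_k(u)-i\cdot w)}A_{C,k,i}(u)=O(e^{-Rd}).$$

Given $s\in\mathbb N$ and $\gamma\in\mathbb R$, take $R>-\gamma$ and $n\ge s$. By (E) and the linear independence of the falling factorials, the coefficient of $(d)_se^{\gamma d}$ vanishes:

$$\sum_{\text{pivots }(C,k)}c_C\sum_{|i|=s,\ m_k(u)-i\cdot w=\gamma}A_{C,k,i}(u)=0.$$

For fixed $s$ and $u$, only finitely many $\gamma$ occur. Multiply by $e^{\tau\gamma}$ and sum over them. For all $s\in\mathbb N$ and $(u,\tau)\in\mathbb R^{r+1}$, this gives

$$\sum_{\text{pivots }(C,k)}c_C\,f_{C/k}\big(s,(u,\tau)\big)=0, \tag{A.2}$$

where

$$C/k=\Big(P+\tau m_k,\ \ I\setminus\{k\},\ \ (m_l-m_k-\tau w_l)_{l\ne k},\ \ \tilde\Gamma\Big).$$

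If $X$ has covariance $\Gamma$, then $(X_l-X_k)_{l\ne k}$ has covariance $\tilde\Gamma$. So $C/k$ is a configuration on $\mathbb R^{r+1}$ with at most $N-1$ indices.

*Step 3: nothing cancels.* Given $v$, the isomorphism class of $C/k$ determines that of $C$. Indeed, $P+\tau m_k$ determines $P$ and $m_k$. The polynomials $m_l-m_k-\tau w_l$ then determine $m_l$ and $w_l$. Finally,

$$\Gamma_{kk}=v,\qquad\Gamma_{kl}=v-w_l,\qquad\Gamma_{ll'}=\tilde\Gamma_{ll'}+v-w_l-w_{l'}.$$

Isomorphic terms in (A.2) therefore come from the same $C$. After they are collected, each coefficient is a positive integer multiple of some $c_C$. At least one pivot exists, so (A.2) contradicts the induction hypothesis. ∎

## Appendix B. Identifiability from one survey

**Proof of Theorem 2.** Condition (6) gives the same law to each $\lambda_t$, so it is sufficient. Necessity takes three steps.

*Step 1: removing observation error.* We use a ratio of characteristic functions, in the manner of Kotlarski (1967). For $s<t$,

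$$Ee^{\mathrm i\xi(y_t-y_s)}=|Ee^{\mathrm i\xi e_0}|^2\prod_{r=s+1}^tEe^{\mathrm i\xi\log\lambda_r}.$$

All the factors are nonzero near $\xi=0$. Since $T\ge2$, each cohort has a neighbour. Divide the expression for the two cohorts together by the expression for the neighbour alone. This determines the characteristic function of $\log\lambda_t$ near zero. That function is entire, because $\log\lambda_t$ has all exponential moments. Equivalent parameters thus give the same law to each $\lambda_t$.

*Step 2: from distributions to functions.* Fix $t$. Write $U_k=\ell_k(Z)$, where $\ell_k(z)=\mu_k+a_k\cdot z$ and $Z$ is standard normal in $\mathbb R^n$. Take $n$ large enough for both models. Then $1/\lambda=F(Z)$, with

$$F(z)=e^{-\ell_0(z)}\prod_{k=1}^K\big(1+e^{-\ell_k(z)}\big),\qquad a_k\ne0\ \text{ for }k\ge1.$$

Define $F'$ in the same way for the second model.

Expand $F$ and $F'$ as in (5), and merge terms with the same slope vector. Each becomes a sum of exponentials of affine functions with distinct slopes. By Theorem 1, the terms can be matched so that the intercepts agree and the slopes have the same Gram matrix.

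Families of vectors with the same Gram matrix differ by an orthogonal map. Rotating the vectors $a'_k$ does not change the second model, so we may assume that $F=F'$ on $\mathbb R^n$. The identity then holds on $\mathbb C^n$.

*Step 3: matching factors.* We read the factors from complex zeros, an idea used for neural networks by Fefferman (1994). Among the survival factors of both models, choose one with the longest slope vector, say $a_k$. At

$$z^*=(\mathrm i\pi-\mu_k)\,a_k/|a_k|^2$$

we have $\ell_k(z^*)=\mathrm i\pi$, so $F(z^*)=0$. Hence $\ell'_l(z^*)$ is an odd multiple of $\mathrm i\pi$ for some $l\ge1$.

The imaginary part gives $|a'_l\cdot a_k|\ge|a_k|^2$. Since $|a'_l|\le|a_k|$, it follows that $a'_l=\pm a_k$. The real part then gives $\mu'_l=\pm\mu_k$, with the same sign.

After reflecting stage $l$ if necessary, which leaves $F'$ unchanged, we have $\ell'_l=\ell_k$. Cancel this common factor and repeat. Each remaining factor in either model has a partner in the other, so $K=K'$. When no factors remain, $\ell_0=\ell'_0$. This proves (6).

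*A common group element.* Under (a), $g_s^{-1}g_t$ fixes $\Sigma$, so all the $g_t$ coincide. Under (b), the pigeonhole principle gives one $g$ that serves $p$ linearly independent vectors $x_t$. In either case $B'=gB$. ∎

**Proof of Corollary 1.** (i) Suppose that $g$ reflects a nonempty set $A$ of the original stages, and put $V=\sum_{k\in A}U_k$. The covariances between the new log recruitment and the reflected logits sum to

$$\operatorname{Cov}(U_0+V,-V)=-\sum_{k\in A}\Sigma_{0k}-\operatorname{Var}V<0.$$

This contradicts the assumption on $\Sigma'$.

(ii) Let $b_0,\dots,b_K$ be the standard basis. We have $gb_0=b_0$. For $k\ge1$, the vector $gb_k$ is $b_l$ or $b_0-b_l$ for some $l\ge1$. The column of $B$ for the covariate of stage $k$ is a nonzero multiple of $b_k$. The same column of $B'=gB$ is also a multiple of $b_k$. Hence $gb_k=b_k$ for every $k$. ∎

**Proof of Corollary 2.** By (5), each $M_d=E\lambda^{-d}$ is a Laurent polynomial in the variables $e^{\mu_k}$ and $e^{\Sigma_{kl}/2}$. By Hilbert's basis theorem, the ideal generated by all the differences $M_d(\mu,\Sigma)-M_d(\mu',\Sigma')$ is generated by those with $d\le D$, for some $D$.

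Equality of the first $D$ moments therefore implies equality of all moments. This is all that Steps 2 and 3 above use.

The map $(M_1,\dots,M_D)$ is thus analytic with finite fibres on a connected open set. By the constant rank theorem, its maximal rank equals the number of parameters. Some full-size minor is then a nonzero analytic function, and its zero set has measure zero. ∎

## Appendix C. Rates of estimation

For $X\sim\text{Normal}(\mu,v)$, put $L_d(\mu,v)=\log E(1+e^{-X})^d$. With independent vital rates,

$$\Lambda_d(\theta):=\log E\lambda^{-d}=-d\mu_0+\tfrac12d^2v_0+\sum_{k=1}^KL_d(\theta_k). \tag{C.1}$$

**Lemma C.1.** *Let $(\mu_i,v_i)$ be finitely many distinct points of $\mathbb R\times(0,\infty)$. Let $\mathcal D_i$ be linear differential operators in $(\mu,v)$ with constant real coefficients. If $\sum_i(\mathcal D_iL_d)(\mu_i,v_i)$ equals a polynomial in $d$ for all integers $d\ge1$, then every $\mathcal D_i$ is zero.*

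*Proof.* Put $z=e^{\mu-dv}$. The binomial theorem gives

$$L_d=-d\mu+\tfrac12d^2v+\log\sum_{j=0}^d\binom dje^{j^2v/2}z^j.$$

Write the last logarithm as a formal series $\sum_{j\ge1}q_j(d,v)z^j$. Each $q_j$ is a polynomial in $d$ of degree at most $j$, with coefficients that are entire in $v$.

Replacing $z$ by $z/d$ and letting $d\to\infty$ shows that the coefficient of $d^j$ in $q_j$ is $\kappa_j(v)/j!$. Here $\kappa_j(v)$ is the $j$th cumulant of the lognormal distribution with moments $e^{j^2v/2}$. These moments satisfy

$$e^{j^2v/2}=e^{jv/2}\sum_H(e^v-1)^{\#\text{edges}(H)},$$

where $H$ ranges over all graphs on $\{1,\dots,j\}$. By the exponential formula, $\kappa_j(v)$ is the same expression restricted to connected graphs (see Mallows and Riordan, 1968). Thus $\kappa_j(v)>0$ for $v>0$.

We next bound the remainder of the series. For $1\le j\le d$ and complex $(\mu,v)$ near the given points,

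$$\Big|\binom dje^{j^2v/2}z^j\Big|\le\big(d\,e^{\operatorname{Re}\mu-d\operatorname{Re}v/2}\big)^j\le e^{-cdj}$$

for some $c>0$ and all large $d$. So $\sum_j\binom dje^{j^2v/2}(z\zeta)^j$ lies within $1/2$ of $1$ when $|\zeta|\le e^{cd}/3$. Cauchy's estimate for its logarithm gives $|q_jz^j|\le(3e^{-cd})^j$. For each fixed $n$, therefore,

$$L_d=-d\mu+\tfrac12d^2v+\sum_{j=1}^nq_j(d,v)e^{j\mu-jdv}+O(e^{-cdn}).$$

The bound is uniform on complex neighbourhoods, so the expansion may be differentiated any fixed number of times.

Discard the zero operators, and suppose that some remain. Write $\mathcal D_i=\sum_{b\le b_i}p_{ib}(\partial_\mu)\partial_v^b$, with $p_{ib_i}\ne0$. Applied to the $j$th term, $\mathcal D_i$ gives $e^{-jdv_i}$ times a polynomial in $d$ of degree at most $j+b_i$. The coefficient of $d^{j+b_i}$ is

$$e^{j\mu_i}\,p_{ib_i}(j)\,(-j)^{b_i}\,\kappa_j(v_i)/j!.$$

Let $v_*=\min_iv_i$ and $b=\max\{b_i:v_i=v_*\}$. By (E), the total polynomial multiplying $e^{-jv_*d}$ vanishes for each $j\ge1$.

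A point with $v_i>v_*$ can contribute to this polynomial only in degrees at most $jv_*/v_i+b_i$. This is less than $j$ when $j$ is large. The coefficient of $d^{j+b}$ therefore gives

$$\sum_{i:\ v_i=v_*,\ b_i=b}p_{ib}(j)\,e^{j\mu_i}=0\qquad\text{for all large }j.$$

These $\mu_i$ are distinct and the polynomials are nonzero, which contradicts (E). ∎

**A stability bound.** Let $J=2\bar K$. For two parameters with at most $\bar K$ stages, define

$$\nu=\sum_{k=1}^K\delta_{\theta_k}-\sum_{k=1}^{K'}\delta_{\theta'_k},\qquad \|\nu\|=\max_{0\le a,b<J}\Big|\int\mu^av^b\,d\nu\Big|,\qquad \Delta=|\theta_0-\theta'_0|+\|\nu\|.$$

**Lemma C.2.** *For every smooth $h$, $|\int h\,d\nu|\le C_h\|\nu\|$. Moreover, there are $D$ and $c>0$, depending only on $\Theta$ and $\bar K$, such that*

$$\max_{1\le d\le D}|\Lambda_d(\theta)-\Lambda_d(\theta')|\ge c\Delta.$$

*Proof.* List the first coordinates of the points $\theta_k,\theta'_k$ with $k\ge1$, repeating one if necessary to obtain $J$ nodes. Do the same for the second coordinates. Let $\mathcal Hh$ be the tensor-product Hermite interpolant of $h$ at these nodes. It has degree less than $J$ in each variable, and $\int h\,d\nu=\int\mathcal Hh\,d\nu$.

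The divided differences of $h$ are averages of its derivatives over $\Theta$, up to factorial constants. So the coefficients of $\mathcal Hh$ are bounded and continuous functions of the nodes. This proves the first claim.

If the second claim fails, there are pairs of parameters with $\Delta_n>0$ and

$$\max_{d\le n}|\Lambda_d(\theta^{(n)})-\Lambda_d(\theta'^{(n)})|<\Delta_n/n.$$

Pass to a subsequence along which three things hold:

- the nodes converge, with limiting interpolation operator $\mathcal H_\infty$;
- $(\theta_0^{(n)}-\theta_0'^{(n)})/\Delta_n$ converges to some $(\alpha,\beta)$;
- $\nu_n/\Delta_n$ converges to a linear functional $\mathcal L$ on polynomials of degree less than $J$ in each variable.

The normalization ensures that $(\alpha,\beta,\mathcal L)\ne0$. By (C.1),

$$-d\alpha+\tfrac12d^2\beta+\mathcal L(\mathcal H_\infty L_d)=0\qquad\text{for all }d\ge1.$$

The functional $h\mapsto\mathcal L(\mathcal H_\infty h)$ is a finite combination of derivatives at points of $\Theta$. By Lemma C.1 it is zero, and then $\alpha=\beta=0$. Since $\mathcal H_\infty$ fixes the polynomials on which $\mathcal L$ is defined, $\mathcal L=0$ too. This is a contradiction. ∎

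**Proof of Theorem 3(a).** Let $\sigma^2$ be the error variance. For $s=1,2$,

$$A_{s,d}:=Ee^{-d(y_{t+s}-y_t)}=e^{s\Lambda_d+d^2\sigma^2},\qquad\text{so}\qquad\Lambda_d=\log A_{2,d}-\log A_{1,d}.$$

For $d\le D$, estimate $A_{s,d}$ by its time average, truncated to a compact interval in $(0,\infty)$ containing all its possible values. The summands are 2-dependent and have uniformly bounded variance. The resulting estimates satisfy $E(\hat\Lambda_d-\Lambda_d)^2\le C/T$.

Let $\hat\theta$ minimize $\max_{d\le D}|\hat\Lambda_d-\Lambda_d(\cdot)|$ over the compact parameter space. Lemma C.2 gives

$$\Delta(\hat\theta,\theta)\le(2/c)\max_{d\le D}|\hat\Lambda_d-\Lambda_d(\theta)|.$$

Hence $E\Delta^2\le C/T$, and the first claim of that lemma completes the proof. ∎

**Proof of Theorem 3(b), upper bound.** Restrict the minimization to the known $K$. The first $K$ power sums of the complex numbers $\mu_k+\mathrm iv_k$, $k\ge1$, are estimated with error $O(\Delta)$. By Newton's identities, so are the coefficients of the monic polynomial with these roots.

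We now use Ostrowski's theorem (see Bhatia et al., 1990). If two monic polynomials of degree $K$ have roots in a fixed bounded set, and their coefficients differ by at most $\eta$, then their roots can be matched within $C\eta^{1/K}$. The risk is therefore at most $C\,E\Delta^{1/K}\le C'T^{-1/(2K)}$.

**Proof of Theorem 3(b), lower bound.** Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. Let $a,a'\in\mathbb R^K$ list the roots of $\mathcal T_K-\frac12$ and $\mathcal T_K+\frac12$. These sets are disjoint, and their power sums agree in degrees below $K$.

Fix an interior point $(\mu,v)$ of $\Theta$. For small $\epsilon>0$, compare the models

$$\theta_k=(\mu+\epsilon\sqrt v\,a_k,\ v)\qquad\text{and}\qquad\theta'_k=(\mu+\epsilon\sqrt v\,a'_k,\ v),\qquad k\ge1,$$

with all other parameters equal. Their matching distance is a positive constant times $\epsilon$.

Suppose that, for each cohort, we are shown the values $(U_k-\mu)/\sqrt v$, $k\ge1$, in uniformly random order. The survey data are a function of these values and of independent variables with the same law in both models. It is therefore enough to bound the information in the values shown.

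Their density relative to the standard normal law $P_0$ on $\mathbb R^K$ is

$$R_a(\xi)=\frac1{K!}\sum_\pi\exp\Big(\epsilon\,(\pi a)\cdot\xi-\tfrac12\epsilon^2|a|^2\Big).$$

Put $S_r(a)=\frac1{K!}\sum_\pi(\pi a)^{\otimes r}$. Gaussian integration gives

$$E_0(R_a-R_{a'})^2=\sum_{r\ge0}\frac{\epsilon^{2r}}{r!}\,\|S_r(a)-S_r(a')\|^2.$$

The entries of $S_r$ are symmetric polynomials of degree $r$, so the terms with $r<K$ vanish. The sum is thus $O(\epsilon^{2K})$.

For $K\ge2$ we have $\sum_ka'_k=0$, and Jensen's inequality gives $R_{a'}\ge e^{-\epsilon^2|a'|^2/2}$. The chi-square divergence for one cohort is then $O(\epsilon^{2K})$. For $K=1$ it equals $e^{\epsilon^2(a-a')^2}-1$, so the same bound holds.

For $T$ cohorts the divergence is at most $(1+C\epsilon^{2K})^T-1$. With $\epsilon=c_0T^{-1/(2K)}$ and $c_0$ small, the two models are within total variation distance $1/2$. Le Cam's two-point inequality then bounds the risk below by a positive constant times $T^{-1/(2K)}$. ∎
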